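# The Price of an Unknown Input in Joint Communication and Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver must decode a message and estimate the memoryless channel state from the outputs alone. Zhang, Vedantam and Mitra found the largest rate $C(D)$ at distortion $D$, which is the same as if the estimator knew the input. Here the next term of the logarithm of the code size is studied, for finite alphabets and for $D$ strictly inside the range where rate and distortion conflict. It is determined exactly for *separating* channels, on which any two confusable inputs call for different estimates at some output. Under squared error, almost every channel is separating.

Suppose that at block length $n$ the distortion may exceed $D$ with probability $e^{-L}$, where $1\ll L\ll n$. On a separating channel the shortfall from $nC(D)$ is then $(\sqrt V+\lambda\sqrt U)\sqrt{2nL}$ to leading order, minimized over optimal inputs. Here $V$ and $U$ are the information and distortion variances, and $\lambda$ is the left slope of $C$. The term $\sqrt V$ is present for every fixed decoding error probability in $(0,1)$, and it disappears if the estimator knows the input. Under expected distortion and maximal error probability, the shortfall is $\sqrt{Vn\log n}$, against $O(\sqrt n)$ with a known input. Under further regularity conditions, a normal approximation is obtained for fixed per-message probabilities. For channels that are not separating, single-letter bounds are given in the first two regimes; they are not shown to coincide in general.

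## I. Introduction

We study a channel whose state is drawn afresh at every use and is hidden from both terminals. The receiver has two tasks: to decode a message and to reconstruct the state sequence. Zhang, Vedantam and Mitra [1], [2] proved that the optimal tradeoff $C(D)$ is the capacity of the channel under an input cost, namely the distortion of the best estimator that knows the input. Their argument rests on the fact that a receiver which decodes reliably learns the input for free. We ask whether the input is still free beyond the first order.

The first-order theory has since been extended to causal state information [3] and to estimation at the transmitter [4]. Strong converses [5] and finite-blocklength bounds [6] have been developed for models in which the estimator is given the input. We call such an estimator *informed*.

Closer to our question is the bistatic problem of [7], [8]. There a separate estimator does not know the message, and it decodes one layer of a superposition code. Those results are of first order. Khan and Hanzo [9] describe a sharp loss of sensing accuracy near capacity when a decoded waveform is used as the reference, modeling decoding errors as equivalent noise. We seek limits that hold for every code and every estimator, including estimators that never decode.

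One might hope to save rate by letting the decoder fail fairly often, in such a way that the estimate is barely disturbed. We show that this is impossible on separating channels. A good estimate then requires most of the codeword, and recovering most of the codeword costs as much rate as recovering all of it. For finite alphabets and interior $D$, this identifies the $o(n)$ term in the theorem of [1] under the criteria of Section II. When the information variance is positive, the answer cannot in general be obtained from a converse that reveals the input to the estimator.

Our main converse differentiates an output divergence along a small perturbation of the channel. The derivative formula is of the type underlying the generalized area theorem [10]. Related arguments show at first order that good codes pass abruptly from perfect to uncoded estimation [11], [12]. We also use the Fano inequality of [13], the output-divergence form of the coding converse [14], changes of measure as in moderate deviations theory [15], and threshold bounds for random codes [16]. The new steps are Lemmas 2 and 5, which turn accuracy of state estimation into a second-order loss of rate.

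Section II fixes the model, and Section III states and proves the expansions. Section IV evaluates them in examples. Section V treats informed estimators, exponents near $C(D)$, and a dichotomy for positive channels. Section VI concludes.

## II. Channel Model

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite. The states are i.i.d. with law $P_S$ and independent of the message. The channel $P(y|x,s)$ is memoryless, and there is no feedback. Put $W(y|x)=\sum_sP_S(s)P(y|x,s)$, and delete outputs that no input can produce. We write $W>0$ if all entries of $W$ are positive.

Estimates lie in a compact metric space $\mathcal A$, which may be finite. The distortion $d:\mathcal S\times\mathcal A\to[0,d_{\max}]$ is continuous in its second argument. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

**Definition 1** (Code). A code of length $n$ and size $M$ consists of three deterministic maps. The encoder maps a uniform message $J\in\{1,\dots,M\}$ to $X^n$. The decoder maps $Y^n$ to $\hat J$, and the estimator maps $Y^n$ to $\hat S^n\in\mathcal A^n$. The block distortion is $\bar d=\frac1n\sum_i d(S_i,\hat S_i)$.

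**Definition 2** (Largest code sizes). Fix $D$ and $\epsilon\in(0,1)$, and consider codes with $\Pr[\hat J\ne j\mid J=j]\le\epsilon$ for every $j$. Among them,

- $M_{\rm x}(n,\epsilon,\delta)$ is the largest size subject to $\Pr[\bar d>D\mid J=j]\le\delta$ for every $j$;
- $M_{\rm e}(n,\epsilon)$ is the largest size subject to $\mathbf E\bar d\le D$.

*Remark:* The expected distortion is the criterion of [1]. We pair it with maximal error probability for the following reason. With a fixed average error probability, a fraction of the messages could be abandoned and replaced by a pilot sequence, which would alter even the first-order term.

## III. A Second-Order Characterization

We first need the loss caused by a suboptimal estimate. For $W(y|x)>0$, let

$$\ell(x,y,a)=\mathbf E[d(S,a)\mid X=x,Y=y],\qquad \ell^*(x,y)=\min_a\ell(x,y,a),\qquad r=\ell-\ell^*.$$

We call $r$ the *regret*, and $\mathcal A(x,y)=\{a:r(x,y,a)=0\}$ the set of *Bayes estimates*. Put $d^*(x)=\sum_yW(y|x)\ell^*(x,y)$ and $d^*(P)=\sum_xP(x)d^*(x)$. With $I(P)$ the mutual information across $W$, the formula of [1] is

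$$C(D)=\max\{I(P):d^*(P)\le D\}.$$

Let $D_{\min}=\min_xd^*(x)$, and let $D_{\max}$ be the least level at which $C$ equals the unconstrained capacity. **Throughout, $D_{\min}<D<D_{\max}$.** On this interval $C$ is concave and strictly increasing. Let $\lambda>0$ be its left derivative at $D$, and let $\Pi$ be the set of maximizing inputs.

Every $P\in\Pi$ has $d^*(P)=D$ and maximizes $I-\lambda d^*$. Differentiating toward a point mass shows that its output law $Q$ satisfies

$$\mathrm{KL}(W(\cdot|x)\|Q)\le C(D)+\lambda(d^*(x)-D)\quad\text{for all }x.\tag{1}$$

Hence $Q>0$. Averaging (1) over any other member of $\Pi$ shows that it has the same output law. Put $\imath(x;y)=\log[W(y|x)/Q(y)]$ and, for $X\sim P$,

$$V(P)=\mathbf E\operatorname{Var}(\imath(X;Y)\mid X),\qquad U(P)=\min_h\mathbf E\operatorname{Var}(d(S,h(X,Y))\mid X).$$

The minimum is over rules with $h(x,y)\in\mathcal A(x,y)$.

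**Definition 3** (Separating channel). The channel is *separating* if any two distinct inputs $x,x'$ that can produce a common output can also produce a common output $y$ with $\mathcal A(x,y)\cap\mathcal A(x',y)=\emptyset$.

**Theorem 1.** *Let the channel be separating, with $D_{\min}<D<D_{\max}$ and $\epsilon\in(0,1)$.*

*(a) If $L_n\to\infty$ and $L_n/n\to0$, then*

$$\log M_{\rm x}(n,\epsilon,e^{-L_n})=nC(D)-(\sigma+o(1))\sqrt{2nL_n},\tag{2}$$

*where $\sigma=\min_{P\in\Pi}\big[\sqrt{V(P)}+\lambda\sqrt{U(P)}\big]$. The same holds if both probabilities are averaged over messages.*

*(b) With $V=\min_{P\in\Pi}V(P)$,*

$$\log M_{\rm e}(n,\epsilon)=nC(D)-(\sqrt V+o(1))\sqrt{n\log n}.\tag{3}$$

*(c) Suppose also that $W>0$, that each $\mathcal A(x,y)$ is a single point $h^*(x,y)$, and that $C$ is differentiable at $D$. For $P\in\Pi$, let $(Z_1,Z_2)$ be centered Gaussian with covariance matrix $\mathbf E\operatorname{Cov}\big((-\imath(X;Y),\,d(S,h^*(X,Y)))\mid X\big)$. Then, for $\delta\in(0,1)$,*

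$$\log M_{\rm x}(n,\epsilon,\delta)=nC(D)-(\kappa+o(1))\sqrt n.$$

*Here $\kappa$ is the infimum of $z_1+\lambda z_2$ over $P\in\Pi$ and real $z_1,z_2$ such that*

$$\Pr[Z_1>z_1]\le\epsilon,\qquad\Pr[Z_1>z_1\text{ or }Z_2>z_2]\le\delta.\tag{4}$$

On other channels the estimator may need only part of the input.

**Definition 4** (Sufficient pair). Let $X\sim P\in\Pi$, and let $T$ be a finite random variable such that $T-X-(S,Y)$ is a Markov chain. The pair $(T,h)$ is *sufficient* if $h(T,Y)\in\mathcal A(X,Y)$ almost surely. We then also call $T$ sufficient.

With $\imath(t;y)=\log[P_{Y|T}(y|t)/Q(y)]$, define

$$V_T=\mathbf E\operatorname{Var}(\imath(T;Y)\mid T,X),\qquad U_{T,h}=\mathbf E\operatorname{Var}(d(S,h(T,Y))\mid T,X),$$

$$\underline V(P)=\inf_{T\text{ sufficient}}\mathbf E\operatorname{Var}\big(\mathbf E[\imath(T;Y)\mid X,Y]\bigm|X\big).$$

**Theorem 2.** *For every channel of Section II, with $D_{\min}<D<D_{\max}$ and $\epsilon\in(0,1)$, relations (2) and (3) hold with "$\le$" when $\sigma$ and $V$ are replaced by*

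$$\underline\sigma=\inf_{P\in\Pi}\Big[\sqrt{\underline V(P)}+\lambda\sqrt{U(P)}\Big],\qquad\underline V=\inf_{P\in\Pi}\underline V(P).$$

*They hold with "$\ge$" when $\sigma$ and $V$ are replaced by*

$$\overline\sigma=\inf\Big[\sqrt{V_T}+\lambda\sqrt{U_{T,h}}\Big],\qquad\overline V=\inf V_T,$$

*where the infima are over $P\in\Pi$ and sufficient pairs. The bounds for (2) also hold for averaged probabilities.*

The proofs use five lemmas and two elementary facts. All sequence statements remain valid along subsequences. Standard concentration inequalities are taken from [17].

First, suppose that all codewords have type $P$, and write

$$\bar d=d^*(P)+R_n+N_n,\qquad R_n=\frac1n\sum_ir(X_i,Y_i,\hat S_i)\ge0.\tag{5}$$

The remainder $N_n$ is the average of $d(S_i,\hat S_i)-\ell(X_i,Y_i,\hat S_i)$ plus the average of $\ell^*(X_i,Y_i)-d^*(X_i)$. The former terms are independent and centered given $(X^n,Y^n)$, as in [1, Lemma 2]. The latter are independent and centered given $X^n$. Thus $\mathbf EN_n=0$, and Hoeffding's inequality gives

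$$\Pr[|N_n|>u]\le4e^{-nu^2/(2d_{\max}^2)}.\tag{6}$$

Second, fix $L_n$ as in Theorem 1(a). Call events $B_n$ *rare* if $\Pr[B_n]\le e^{-(1-o(1))L_n}$. Let $0<\eta<1$ and $\alpha=1+\eta$. For a likelihood ratio $\Lambda_n$ and rare events $B_n$,

$$\mathbf E\Lambda_n^\alpha\le e^{\alpha\eta(1-\eta+o(1))L_n}\quad\Longrightarrow\quad\mathbf E[\Lambda_n1_{B_n}]\to0.\tag{7}$$

Indeed, Hölder's inequality bounds the last expectation by $\exp\{\eta(1-\eta-1/\alpha+o(1))L_n\}$, and $1-\eta<1/\alpha$. We verify the hypothesis of (7) through the expansion

$$\mathbf E(1+\tau g)^\alpha=\exp\{\alpha\eta\tau^2\mathbf Eg^2/2+O(\tau^3)\},\tag{8}$$

valid for bounded centered $g$ as $\tau\to0$.

**Lemma 1.** *Suppose that all $M$ codewords have type $P$ and that each message is decoded correctly with probability at least $c>0$. Then $\log M\le nI(P)+O(\sqrt n)$, and*

$$\log M\le nC(D)+n\lambda(d^*(P)-D)-\mathrm{KL}(P_{Y^n}\|Q^n)+O(\sqrt n).\tag{9}$$

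*The implied constants depend only on $c$ and $|\mathcal Y|$.*

*Proof:* The inequality of Liu, van Handel and Verdú [13, Theorem 3.2], with uniform reference measure, states that such a code satisfies

$$\log M\le I(X^n;Y^n)+2\sqrt{(|\mathcal Y|-1)\,n\log(1/c)}+\log(1/c).$$

We have $I(X^n;Y^n)\le nI(P)$, and also

$$I(X^n;Y^n)=n\sum_xP(x)\mathrm{KL}(W(\cdot|x)\|Q)-\mathrm{KL}(P_{Y^n}\|Q^n).$$

Now apply (1). **Q.E.D.**

The divergence in (9) is usually discarded. The next lemma shows that an accurate estimator forces it to be large.

**Lemma 2.** *Let the codewords have type $P_n\to P\in\Pi$. If $\{R_n>\beta\}$ is rare for every $\beta>0$, then*

$$\mathrm{KL}(P_{Y^n}\|Q^n)\ge\Big(\sqrt{\underline V(P)}-o(1)\Big)\sqrt{2nL_n}.$$

*Proof:* *Step 1: choice of a direction.* For sufficient $T$, let

$$f_T=\mathbf E[\imath(T;Y)\mid X,Y]-\mathbf E[\imath(T;Y)\mid X].$$

These functions form a convex subset of $L^2(P\times W)$, because one may choose between two sufficient pairs by an independent coin and include the coin in $T$. Let $f$ be the point of least norm in the closure of this set. Then $\|f\|^2=\underline V(P)$ and $\langle f,f_T\rangle\ge\|f\|^2$.

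If $f=0$ there is nothing to prove. Otherwise put $G=-f/\|f\|$, extended by zero off the support of $P\times W$. Then $\sum_yW(y|x)G(x,y)=0$ for all $x$, $\mathbf EG^2=1$, and

$$\mathbf E[G(X,Y)\,\imath(T;Y)]\le-\sqrt{\underline V(P)}\quad\text{for every sufficient }T.\tag{10}$$

*Step 2: differentiation.* For $\tau\ge0$ with $\tau\max|G|\le1/2$, send the same code through the channel

$$W_\tau(y|x)=W(y|x)(1+\tau G(x,y)).$$

Let $p_\tau$ be the output law, and put $\Psi(\tau)=\mathrm{KL}(p_\tau\|Q^n)$. The support of $p_\tau$ does not depend on $\tau$, so $\Psi$ is smooth. Let $\pi_i$ be the posterior law of $X_i$ under $W_\tau$, given the outputs $y_{\setminus i}$ other than the $i$th. The product rule gives

$$\partial_\tau p_\tau(y^n)=\sum_ip_\tau(y_{\setminus i})\sum_x\pi_i(x)W(y_i|x)G(x,y_i).$$

Insert this into $\Psi'=\sum_{y^n}(\partial_\tau p_\tau)\log(p_\tau/Q^n)$. In the $i$th term, factor $p_\tau(y^n)=p_\tau(y_{\setminus i})\,(\pi_iW_\tau)(y_i)$. The part of the logarithm that does not involve $y_i$ contributes zero, because $G$ is centered. Therefore

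$$\frac{\Psi'(\tau)}n=\int\phi_\tau\,d\mu_{n,\tau},\qquad\phi_\tau(\pi)=\sum_{x,y}\pi(x)W(y|x)G(x,y)\log\frac{(\pi W_\tau)(y)}{Q(y)}.$$

Here $\mu_{n,\tau}$ is the average over $i$ of the laws of $\pi_i$, and its mean is $P_n$. The function $\phi$ is jointly continuous in $(\tau,\pi)$, since the coefficient of each logarithm is at most $2\max|G|\,(\pi W_\tau)(y)$ in absolute value.

*Step 3: the posteriors become sufficient.* Put $\tau_n=\sqrt{2(1-\eta)L_n/n}$. By (8), the likelihood ratio $\prod_i(1+\tau G(X_i,Y_i))$ satisfies the hypothesis of (7), uniformly for $\tau\le\tau_n$. Keep $r$ and the estimator unchanged. Since $R_n$ is bounded, its mean $\mathbf E_\tau R_n$ under $W_\tau$ tends to zero, uniformly for $\tau\le\tau_n$.

Consider the continuous nonnegative function

$$\rho(\pi)=\sum_y\min_a\sum_x\pi(x)W(y|x)\,r(x,y,a).$$

Given $Y_{\setminus i}$, the estimate $\hat S_i$ is a function of $Y_i$ alone. Together with $W_\tau\ge W/2$, this yields

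$$\int\rho\,d\mu_{n,\tau}\le2\,\mathbf E_\tau R_n.\tag{11}$$

Hence every weak limit $\mu$ of measures $\mu_{n,\tau}$, with $n\to\infty$ and $\tau\le\tau_n$, has mean $P$ and is supported on the compact set $\{\rho=0\}$.

By Carathéodory's theorem, some finitely supported measure on this set has the same mean and the same integral of $\phi_0$. Draw $T$ from that measure, and draw $X$ from the distribution $T$. The condition $\rho(T)=0$ says exactly that $T$ is sufficient. So (10) gives $\int\phi_0\,d\mu\le-\sqrt{\underline V(P)}$. By weak compactness and the continuity of $\phi$,

$$\sup_{\tau\le\tau_n}\Psi'(\tau)/n\le-\sqrt{\underline V(P)}+o(1).$$

Since $\Psi(\tau_n)\ge0$, integration gives $\Psi(0)\ge n\tau_n\big(\sqrt{\underline V(P)}-o(1)\big)$. Let $\eta\downarrow0$. **Q.E.D.**

The next lemma gives the margin in distortion that even an informed estimator needs.

**Lemma 3.** *Suppose that a fixed word $x^n$ of type $P_n\to P$ is sent and that $\{\bar d>D\}$ is rare. Then*

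$$d^*(P_n)\le D-\big(\sqrt{U(P)}-o(1)\big)\sqrt{2L_n/n}.$$

*Proof:* Let $v(x,y,a)=\operatorname{Var}(d(S,a)\mid x,y)$, and let $v^*(x,y)$ be its minimum over $\mathcal A(x,y)$. Put $g(x,y)=\ell^*(x,y)-d^*(x)$. By the law of total variance, $U(P)=\mathbf E[g^2+v^*]$. Define

$$g_i=c_i\,[d(S_i,\hat S_i)-\ell(x_i,Y_i,\hat S_i)],\qquad c_i=\min\{1,\sqrt{v^*/v}\}.$$

Here $v^*$ and $v$ are evaluated at $(x_i,Y_i)$ and $(x_i,Y_i,\hat S_i)$, and $c_i=1$ if $v=0$. Given $Y^n$, the $g_i$ are independent and centered, with variances at most $v^*(x_i,Y_i)$.

Change the measure by

$$\Lambda_n=\prod_i(1+\tau g(x_i,Y_i))(1+\tau g_i),\qquad\tau^2=\frac{2(1-\eta)L_n}{n(U(P)+\eta)}.$$

Expanding as in (8), first given $Y^n$ and then over $Y^n$, gives

$$\mathbf E\Lambda_n^\alpha\le\exp\{\alpha\eta n\tau^2(U(P)+o(1))/2\}.$$

By (7), $\bar d\le D$ with probability tending to one under the new law.

Under that law the $Y_i$ are independent, and the $S_i$ are independent given $Y^n$. The conditional mean of the $i$th distortion is

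$$\ell^*+r+\tau c_iv\ \ge\ \ell^*+r+\tau\min\{v,v^*\}\ \ge\ \ell^*+\tau(v^*-o(1)).$$

The last bound is uniform in the estimate. Indeed, by compactness, for each $\xi>0$ there is $\beta>0$ such that $r<\beta$ implies $v\ge v^*-\xi$. If instead $r\ge\beta$, then $r\ge\tau v^*$ for large $n$.

The new mean of $\ell^*(x,Y)$ is $d^*(x)+\tau\mathbf E[g^2\mid x]$. The fluctuations of the averages are of order $n^{-1/2}=o(\tau)$. By Chebyshev's inequality, $\bar d\ge d^*(P_n)+\tau(U(P)-o(1))$ with probability tending to one. Compare this with $\bar d\le D$, and let $\eta\downarrow0$. **Q.E.D.**

For achievability we use superposition coding with estimation from the first layer, as in [7].

**Lemma 4.** *Fix a joint $n$-type on $\mathcal T\times\mathcal X$, positive integers $M_1,M_2$, and $\gamma>0$. Compute $P_{Y|T}$ and $P_Y$ from this type. There is a code with at least $M_1M_2/2$ messages, each assigned a pair $(t^n,x^n)$ of this type, with the following property. For each message, outside an event of probability at most $4(n+1)^{|\mathcal T||\mathcal X|}e^{-\gamma}$, the receiver finds $t^n$ if*

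$$\sum_i\log\frac{P_{Y|T}(Y_i|t_i)}{P_Y(Y_i)}>\log M_1+\gamma,\tag{12}$$

*and finds the message if, in addition,*

$$\sum_i\log\frac{W(Y_i|x_i)}{P_{Y|T}(Y_i|t_i)}>\log M_2+\gamma.\tag{13}$$

*If $M_1=1$, then $t^n$ is always known and (12) is not needed. If $M_2=1$, then (13) is not needed.*

*Proof:* Draw $M_1$ centers independently and uniformly from the type class of $T$. Around each, draw $M_2$ codewords independently and uniformly from the conditional type class. The receiver picks the center with the largest score (12), and then its codeword with the largest score (13).

Each uniform law is at most $(n+1)^{|\mathcal T||\mathcal X|}$ times the corresponding product law. Under the product law, the exponential of a false score has mean one. By Markov's inequality and the union bound, a false center, or a false codeword of the true center, passes its threshold with probability at most $2(n+1)^{|\mathcal T||\mathcal X|}e^{-\gamma}$. Fix a codebook that is no worse than average, and keep the better half of its messages. **Q.E.D.**

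Part (c) needs a statement about individual outcomes. Put $\imath_n=\sum_i\imath(X_i;Y_i)$. The last lemma says that when $\imath_n$ is too small for decoding, the regret is bounded away from zero. Its proof compares two posterior samples, a device familiar from all-or-nothing phenomena in inference [18].

**Lemma 5.** *Let the channel be separating, with $W>0$. For all $c,\zeta>0$ there is $\beta>0$ with the following property. For all large $n$, every code that decodes each message correctly with probability at least $c$ satisfies*

$$\Pr[R_n\le\beta,\ \imath_n\le\log M-\zeta\sqrt n]\le\zeta.$$

*Proof:* Let $K=1/\min_{x,y}W(y|x)$. Write $x^n(j)$ for the codewords and $d_H$ for Hamming distance. For small $\eta>0$, put

$$F(j,y^n)=\log\sum_{k:\ d_H(x^n(k),x^n(j))\le\eta n}\frac{W^n(y^n|x^n(k))}{W^n(y^n|x^n(j))}.$$

Let $w_i$ be the fraction of this sum contributed by terms with $x_i(k)\ne x_i(j)$. Changing $y_i$ multiplies those terms by factors in $[K^{-2},K^2]$ and leaves the others unchanged. It therefore changes $F$ by at most $K^2w_i$. Since $\sum_iw_i^2\le\sum_iw_i\le\eta n$, the Efron–Stein inequality gives

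$$\operatorname{Var}(F\mid J=j)\le K^4\eta n.$$

If $F(j,y^n)>\log n$, the posterior probability of $j$ is below $1/n$. Hence $\Pr[\hat J=J,\ F>\log n]\le1/n$. All but a fraction $2/(cn)$ of the messages therefore have $\Pr[F\le\log n\mid J=j]\ge c/2$. For these messages Chebyshev's inequality gives

$$\mathbf E[F\mid J=j]\le\log n+K^2\sqrt{2\eta n/c}.$$

Applying it once more, we can fix $\eta$ so that $\Pr[F>\zeta\sqrt n/2]\le\zeta/2$ for all large $n$.

Let $B$ be the set of pairs $(j,y^n)$ with $R_n\le\beta$, $\imath_n\le\log M-\zeta\sqrt n$ and $F\le\zeta\sqrt n/2$. It remains to show that $\Pr[B]\to0$, uniformly over codes. Draw $J'$ from the posterior given $Y^n$, conditionally independently of $J$. By Jensen's inequality,

$$\Pr[B]^2\le\Pr[(J,Y^n)\in B,\ (J',Y^n)\in B].$$

We split the last event according to the distance between the two codewords.

Given $(J,Y^n)\in B$, the probability that the distance is at most $\eta n$ equals

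$$\frac{e^{\imath_n+F}\,Q^n(Y^n)}{M\,P_{Y^n}(Y^n)}\le e^{-\zeta\sqrt n/2}\,\frac{Q^n(Y^n)}{P_{Y^n}(Y^n)}.$$

Close pairs thus contribute at most $e^{-\zeta\sqrt n/2}$.

Now condition on a pair of messages whose codewords $x^n,x'^n$ differ in more than $\eta n$ places. The law of $Y^n$ is proportional to $W^n(y^n|x^n)W^n(y^n|x'^n)/P_{Y^n}(y^n)$. Changing one coordinate changes this weight by a factor of at most $K^3$. So each $Y_i$ takes each value with probability at least $c_0=K^{-3}/|\mathcal Y|$ given the other outputs, and hence also given the earlier outputs.

By separation and compactness, there is $c_1>0$ such that each pair $x\ne x'$ has an output $y$ with

$$r(x,y,a)+r(x',y,a)\ge c_1\quad\text{for all }a.$$

The number of differing positions that show such an output dominates a binomial variable with parameters $\lceil\eta n\rceil$ and $c_0$. Except with exponentially small probability, the two average regrets therefore sum to at least $c_0c_1\eta/2$. Choosing $\beta<c_0c_1\eta/4$ makes the contribution of distant pairs vanish. **Q.E.D.**

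*Proof of Theorem 2:* *Choice of types.* Fix $P\in\Pi$, a sufficient pair $(T,h)$, and $\eta>0$. Choose $D'\in(D_{\min},D)$ so that the slope of the chord of $C$ between $D'$ and $D$ is within $\eta$ of $\lambda$. Let $P'$ be optimal at $D'$.

Given nonnegative $s_n\to0$, mix $P_{TX}$ with $P'$, giving $P'$ the weight $s_n/(D-D')$. On the $P'$ part, let $T$ take new labels that reveal $X$, and let $h$ be a Bayes rule. Round the mixture to an $n$-type without enlarging its support. By concavity of $I$, the input type $P_n$ satisfies

$$d^*(P_n)=D-s_n+O(1/n),\qquad I(P_n)\ge C(D)-\lambda s_n-\eta|s_n|-O\Big(\frac{\log n}n\Big).\tag{14}$$

If $C$ is differentiable at $D$, a level $D'>D$ gives (14) for negative $s_n$ too.

Under these types $h$ remains a Bayes rule, and the summands in (12) and (13) are uniformly bounded. The average variances of the summands in (12) and of $d(S_i,h(t_i,Y_i))$ tend to $V_T$ and $U_{T,h}$.

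*Achievability.* Apply Lemma 4 with $\gamma=L_n+(|\mathcal T||\mathcal X|+1)\log n$, which is $o(\sqrt{nL_n})$, and with

$$M_1=\Big\lceil e^{nI(T;Y)-(\sqrt{V_T}+\eta)\sqrt{2nL_n}}\Big\rceil,\qquad M_2=\Big\lceil e^{nI(X;Y|T)-\eta\sqrt{2nL_n}}\Big\rceil.$$

The informations are those of the $n$-type, so they sum to $I(P_n)$. The estimator outputs $h(\hat t_i,Y_i)$, where $\hat t^n$ is the decoded center.

By Bernstein's inequality, a sum of independent, uniformly bounded variables with variance $n(v+o(1))$ deviates from its mean by $(\sqrt v+\eta-o(1))\sqrt{2nL_n}$ with probability $o(e^{-L_n})$. So for every message the center is wrong with probability $o(e^{-L_n})$. Chebyshev's inequality applied to (13) shows that the maximal decoding error probability tends to zero.

For (2), take $s_n=(\sqrt{U_{T,h}}+\eta)\sqrt{2L_n/n}$. The same Bernstein bound makes the excess-distortion probability $o(e^{-L_n})$ for every message. For (3), take $L_n=\frac12\log n$ and $s_n=n^{-1/2}$. Then $\mathbf E\bar d\le d^*(P_n)+o(n^{-1/2})\le D$ for large $n$. In both cases (14) gives the claimed size as $\eta\downarrow0$.

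*Converse for (2).* It suffices to treat averaged probabilities. Take codes of the largest size, and put $c=(1-\epsilon)/2$. A fraction at least $c$ of the messages are decoded correctly with probability at least $c$. A fraction at most $c/2$ have excess-distortion probability above $(2/c)e^{-L_n}$. Among the messages that are good in both respects, keep those of the most frequent type $P_n$. This costs $O(\log n)$ in $\log M$.

From any subsequence, extract a further one with $P_n\to P$. Achievability and Lemma 1 give $I(P)\ge C(D)$, and Lemma 3 gives $d^*(P)\le D$. Hence $P\in\Pi$ and $d^*(P_n)\to D$. By (5) and (6), for each $\beta>0$,

$$\Pr[R_n>\beta]\le(2/c)e^{-L_n}+e^{-\Omega(n)}.$$

This event is rare, because $L_n=o(n)$. Substituting Lemmas 2 and 3 into (9) proves the bound.

*Converse for (3).* Split a code of the largest size into subcodes of constant type. Subcodes holding less than a fraction $(n+1)^{-|\mathcal X|-1}$ of the messages together hold at most a fraction $1/(n+1)$. One of the other subcodes, of type $P_n$, must therefore have expected distortion at most $D(1+1/n)$. Passing to it costs $O(\log n)$.

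For this subcode, (5) gives $d^*(P_n)+\mathbf ER_n\le D+O(1/n)$. Thus (9) becomes

$$\log M\le nC(D)-n\lambda\,\mathbf ER_n-\mathrm{KL}(P_{Y^n}\|Q^n)+O(\sqrt n).\tag{15}$$

As before, every limit point of $P_n$ lies in $\Pi$. Comparing (15) with achievability gives $\mathbf ER_n=O(\sqrt{(\log n)/n})$. By Markov's inequality, $\{R_n>\beta\}$ is rare for $L_n=\frac12\log n$. Lemma 2 and (15) prove the bound. **Q.E.D.**

*Proof of Theorem 1:* *Parts (a) and (b).* Let $T$ be sufficient. By separation, distinct inputs that are possible given $T=t$ share no output. Hence

$$\imath(T;Y)=\imath(X;Y)+\log P_{X|T}(X|T)\quad\text{almost surely}.$$

The conditional mean of the last term given $(X,Y)$ depends only on $X$. So $\underline V(P)=V(P)$. The choice $T=X$ gives $\overline\sigma\le\sigma$ and $\overline V\le V$, and the bounds of Theorem 2 meet.

*Part (c), achievability.* Let $P,z_1,z_2$ satisfy (4), and let $\eta>0$. A Gaussian law has connected support, so

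$$\Pr[Z_1<z_1+\eta]>1-\epsilon,\qquad\Pr[Z_1<z_1+\eta,\ Z_2<z_2+\eta]>1-\delta.$$

Use (14) with $T=X$ and $s_n=(z_2+\eta)/\sqrt n$. Apply Lemma 4 with

$$M_1=\big\lceil e^{nI(P_n)-(z_1+\eta)\sqrt n}\big\rceil,\qquad M_2=1,\qquad\gamma=(|\mathcal T||\mathcal X|+1)\log n.$$

By the bivariate central limit theorem, both constraints hold for every message when $n$ is large. Let $\eta\downarrow0$.

*Part (c), converse.* In a code of the largest size, keep the largest constant-type subcode. Let it have size $M$ and type $P_n$, and define $z_{1,n},z_{2,n}$ by

$$\log M=\mathbf E\imath_n-z_{1,n}\sqrt n,\qquad d^*(P_n)=D-z_{2,n}/\sqrt n.$$

By (1), $\log M\le nC(D)-(z_{1,n}+\lambda z_{2,n})\sqrt n$. Summing over the disjoint decoding sets gives $\Pr[\hat J=J,\ \imath_n\le\log(M/n)]\le1/n$. Hence

$$\Pr[\imath_n\le\log(M/n)]\le\epsilon+1/n.\tag{16}$$

Chebyshev's inequality and (16) bound $z_{1,n}$ from below, while (5) and (6) bound $z_{2,n}$ from below. Achievability bounds $z_{1,n}+\lambda z_{2,n}$ from above. We may thus pass to a subsequence on which $(z_{1,n},z_{2,n})\to(z_1,z_2)$ and $P_n\to P$. By Lemma 1, $P\in\Pi$. It remains to verify (4). Its first condition follows from (16) and the central limit theorem.

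Put $\bar d^*=\frac1n\sum_id(S_i,h^*(X_i,Y_i))$. By compactness and uniqueness of the Bayes estimate, for each $\xi>0$ there is $K_\xi$ such that

$$[d(s,a)-d(s,h^*(x,y))]^2\le\xi+K_\xi\,r(x,y,a)\quad\text{for all }s,x,y,a.$$

Given $(X^n,Y^n)$, the difference $\bar d-\bar d^*$ therefore has mean $R_n$ and variance at most $(\xi+K_\xi R_n)/n$. For $\zeta>0$, Chebyshev's inequality gives

$$\Pr\Big[\bar d<\bar d^*-\frac\zeta{\sqrt n}\Big]\le\mathbf E\,\frac{\xi+K_\xi R_n}{n(R_n+\zeta/\sqrt n)^2}\le\frac\xi{\zeta^2}+\frac{K_\xi}{4\zeta\sqrt n}.$$

Since $\xi$ is arbitrary, this probability tends to zero.

Take $\beta$ from Lemma 5, with $c=1-\epsilon$. By (5) and (6), $\Pr[\bar d\le D,\ R_n>\beta]\to0$. Consequently,

$$1-\delta\le\Pr\big[\imath_n>\log M-\zeta\sqrt n,\ \bar d^*\le D+\zeta/\sqrt n\big]+\zeta+o(1).$$

The central limit theorem yields $1-\delta\le\Pr[Z_1\le z_1+\zeta,\ Z_2\le z_2+\zeta]+\zeta$. Letting $\zeta\downarrow0$ gives the second condition in (4). **Q.E.D.**

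*Discussion:*

(1) The constants in (2) and (3) do not depend on $\epsilon$. The codes with $T=X$ that attain (2) have decoding error probability $o(e^{-L_n})$. On a separating channel, tolerating more decoding errors than estimation failures saves nothing at this order.

(2) The two terms of $\sigma$ pay for different events. The term $\lambda\sqrt U$ moves the input toward letters of lower cost, to absorb fluctuations of the distortion. The term $\sqrt V$ lowers the rate so that the codeword remains recoverable. In Theorem 2, the estimator's ignorance of the input enters only through (11).

(3) In the converse the perturbation depends on the input letter alone, whereas in a superposition code atypical noise may depend on the center as well. This accounts for the different forms of $\underline V$ and $\overline V$. They agree whenever the infimum defining $\underline V$ is attained by a $T$ that is a function of $X$.

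## IV. Illustrative Examples

We now apply the theorems to a generic family and to variants of the multiplicative channel of [1].

### A. Squared Error

Let $\mathcal S\subset\mathbb R$, with $S$ nonconstant and $|\mathcal Y|\ge2$. Let $\mathcal A$ be the convex hull of $\mathcal S$, and let $d(s,a)=(s-a)^2$. The Bayes estimate is unique and equals $\mathbf E[S\mid x,y]$.

For $x\ne x'$, the equalities $\mathbf E[S\mid x,y]=\mathbf E[S\mid x',y]$ and $d^*(x)=d^*(x')$ are nontrivial algebraic conditions on $P(y|x,s)$. So Lebesgue-almost every channel is positive and separating, and has distinct costs $d^*(x)$.

Distinct costs make $C$ differentiable at $D$. Indeed, (1) holds with any supergradient in place of $\lambda$, with equality on the support of $P\in\Pi$. That support has at least two letters because $C(D)>0$, and two distinct costs determine the supergradient. Hence all three parts of Theorem 1 apply to almost every channel, at every $D\in(D_{\min},D_{\max})$.

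### B. A Multiplicative Channel with and without Noise

Take binary alphabets, Hamming distortion, and

$$Y=SX\oplus N,\qquad\Pr[S=1]=\theta,\quad\Pr[N=1]=q,\quad0\le q<\theta<\tfrac12,$$

with $N$ independent noise. The Bayes estimate is $0$ when $x=0$ and $y$ when $x=1$. Thus $d^*(0)=\theta$ and $d^*(1)=q$. The optimal input has $p=\Pr[X=1]=(\theta-D)/(\theta-q)$, and

$$U=(1-p)\theta(1-\theta)+pq(1-q).$$

For $q=0$ this is the example of [1]. The rule $\hat S=Y$ serves both inputs, so a constant $T$ is sufficient. Theorem 2 gives $\underline\sigma=\overline\sigma=\lambda\sqrt U$, with no information term.

For every $q>0$, the output $y=1$ separates the two inputs, and Theorem 1 applies. Put $w=\theta(1-q)+(1-\theta)q$ and $u=(1-p)q+pw$. With $H_2$ the binary entropy,

$$\lambda=\frac{H_2(w)-H_2(q)-(w-q)\log\frac{1-u}u}{\theta-q},$$

$$V=(1-p)\,q(1-q)\log^2\frac{q(1-u)}{(1-q)u}+p\,w(1-w)\log^2\frac{w(1-u)}{(1-w)u}.$$

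For $\theta=0.3$, $q=0.05$ and $D=0.1$, we get $\sqrt V\approx0.217$ and $\lambda\sqrt U\approx0.175$. In the regime of (2), the block length needed for a given rate gap and reliability is proportional to $\sigma^2$. It is here about five times that of the informed estimator in Section V-A.

### C. A Parallel Link without State

Use the preceding channel, with $q>0$, in parallel with an independent binary symmetric channel whose crossover probability lies in $(0,\frac12)$. Write $X=(X',X'')$ and $Y=(Y',Y'')$. The optimal outputs are independent and the channel matrix is invertible, so the optimal input is a product.

Every sufficient $T$ determines $X'$. Hence $\imath(T;Y)$ equals $\imath(X';Y')$ plus a function of $(T,Y'')$. Since $Y'$ and $Y''$ are independent given $X$, the quantity $\underline V$ is at least the value $V$ of Section IV-B. The choice $T=X'$ attains that value in both bounds.

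Theorem 2 is therefore exact here, with the constants of Section IV-B. The second link adds its capacity to $C(D)$, but its variance does not enter the second-order term. In particular, Theorem 1 would be false without the separation hypothesis.

## V. Further Issues

This section records three consequences of the preceding proofs.

### A. Informed Estimators

**Proposition 1.** *Suppose that the estimator also observes $X^n$. For every channel of Section II and $D_{\min}<D<D_{\max}$, (2) holds with $\lambda\min_{P\in\Pi}\sqrt{U(P)}$ in place of $\sigma$, and $\log M_{\rm e}=nC(D)+O(\sqrt n)$.*

*Proof:* For the converses, repeat the proof of Theorem 2 with Lemma 2 replaced by $\mathrm{KL}\ge0$.

For achievability, use the input types (14) and apply Lemma 4 with constant $T$ and $M_1=1$. The estimator applies a Bayes rule of least variance to the true input. For (2), choose $s_n$, $M_2$ and $\gamma$ as before, with $U(P)$ in place of $U_{T,h}$.

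For expected distortion, take $s_n=A/n$, $M_2=\lceil e^{nI(P_n)-A\sqrt n}\rceil$ and $\gamma=A\log n$, with $A$ a large constant. Then $d^*(P_n)\le D$, and Chebyshev's inequality bounds the maximal error probability by $\epsilon$. **Q.E.D.**

### B. Exponents near the Capacity-Distortion Function

For fixed $\epsilon$, let $C(D,E)=\liminf_n\frac1n\log M_{\rm x}(n,\epsilon,e^{-nE})$. This is the rate compatible with excess-distortion exponent $E$.

**Corollary 1.** *For a separating channel and $D_{\min}<D<D_{\max}$,*

$$C(D,E)=C(D)-(\sigma+o(1))\sqrt{2E}\qquad\text{as }E\downarrow0.$$

*Proof:* Suppose that this fails along $E_k\to0$. Choose increasing $n_k\ge k/E_k$ at which $\frac1{n_k}\log M_{\rm x}(n_k,\epsilon,e^{-n_kE_k})$ is within $E_k$ of $C(D,E_k)$. Put $L_{n_k}=n_kE_k$, and $L_n=\sqrt n$ for the other $n$. This sequence contradicts Theorem 1(a). **Q.E.D.**

### C. A Dichotomy for Positive Channels

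A sufficient $T$ that is independent of $Y$ carries no rate. It can be realized as a time-sharing pattern known to the receiver. For positive channels, this is the only way to avoid the factor $\sqrt{\log n}$.

**Corollary 2.** *Let $W>0$ and $D_{\min}<D<D_{\max}$. If some $P\in\Pi$ has a sufficient $T$ independent of $Y$, then $\log M_{\rm e}=nC(D)+O(\sqrt n)$. Otherwise $\log M_{\rm e}=nC(D)-\Theta(\sqrt{n\log n})$.*

*Proof:* In the first case, use this $T$ in (14) and Lemma 4, with $M_1=1$. Take $s_n$, $M_2$ and $\gamma$ as in the last paragraph of the proof of Proposition 1. The $n$-type has $I(T;Y)=O((\log n)/n)$, so Chebyshev's inequality applies to (13) as before. The center is always known, so $\mathbf E\bar d=d^*(P_n)\le D$. The upper bound is (15).

In the second case, by Theorem 2 it suffices to prove $\underline V>0$. The function $G(x,y)=Q(y)/W(y|x)-1$ is centered given $x$. With $f_T$ as in Lemma 2,

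$$\langle G,f_T\rangle=\sum_{t,y}P_T(t)\,[Q(y)-P_{Y|T}(y|t)]\,\imath(t;y)\le-I(T;Y).$$

Hence $\|f_T\|\ge I(T;Y)/\max|G|$.

Now $I(T;Y)=\int\mathrm{KL}(\pi W\|Q)\,d\mu(\pi)$, where $\mu$ is the law of the posterior $P_{X|T}$. The probability measures on $\{\rho=0\}$ with mean in $\Pi$ form a compact set. The infimum of the integral is therefore attained, and by Carathéodory's theorem it is attained by a finite sufficient $T$. By hypothesis it is positive. **Q.E.D.**

## VI. Conclusions

The capacity-distortion function of [1] does not depend on whether the estimator knows the input, but the next term does. For finite separating channels and interior distortion levels, we determined that term under moderate excess-distortion probabilities and under expected distortion with maximal error probability. With further regularity, we also determined it for fixed per-message probabilities.

For other finite channels we gave single-letter bounds in the first two regimes, and the exact constants remain open in general. General alphabets, correlated states, and distortion levels outside $(D_{\min},D_{\max})$ are not covered here.
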